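# Augmenting Edge-Connectivity with Both Local and Monotone Requirements in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An undirected multigraph can be optimally augmented in polynomial time to meet local edge-connectivity requirements. The same holds for monotone (node-to-area) requirements that never equal 1. Ishii proposed the study of requirements that include both kinds, and we consider the problem in which the two are imposed together. We show that this problem is NP-hard when edge multiplicities and requirements are written in binary, even if the graph is connected and no requirement equals 1. On the other hand, for arbitrary requirements we find in polynomial time a set of at most $opt$ new edges that misses no requirement by more than one. If no requirement equals 1, we also find a feasible solution with at most $\frac54 opt+48$ edges, and we show that $5/4$ is then the exact asymptotic integrality gap of the cut relaxation. Both algorithms assume that the monotone function can be evaluated in polynomial time. They rest on a structure theorem for edge-splittings that must respect two skew-supermodular functions at once.

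*Key words:* undirected graph, connectivity augmentation problem, local requirement, monotone requirement, edge-splitting, NP-hardness

## 1 Introduction

Connectivity augmentation asks how few links must be added to make a network as reliable as prescribed. In the edge-connectivity version we are given a multigraph $G=(V,E)$ and a function $R$ on the subsets of $V$. We seek a smallest set $F$ of new edges such that at least $R(X)$ edges of $G+F$ leave each set $X$.

Watanabe and Nakamura [19] solved the case of a uniform requirement, and their result has been extended in two directions. In the *local* problem (LECAP), each pair of vertices has its own required edge-connectivity. Frank [4] solved it by means of Mader's splitting theorem [13]. In the *node-to-area* problem (NAECAP), certain vertex sets $W$ are designated as areas, and every vertex outside $W$ needs a prescribed number of edge-disjoint paths to $W$. This problem is NP-hard when the requirements equal 1 [14], but Ishii and Hagiwara [10] solved it for requirements of at least 2. Ishii [9] extended their result to *monotone* requirement functions given by an oracle (see also [3,8]). When no requirement equals 1, the optimum of either problem exceeds $\lceil\alpha/2\rceil$ by at most one, where $\alpha$ is the largest total deficiency of a family of disjoint sets.

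The paper [9] closes by proposing a more general requirement, one that includes both LECAP and NAECAP. Such a requirement arises, for example, when all users need reliable access to replicated services and some pairs of users also need reliable connections to each other. The known methods depend on the skew-supermodularity of $R$, and this property is lost when the two requirements are imposed together. Taking the union of two separate optimal solutions gives only a 2-approximation.

The closest earlier results are the following.

- Ishii and Makino [11] studied the much wider area-to-area problem and showed that its approximability is logarithmic.
- Jordán [12] augmented two graphs with *uniform* requirements of at least 2 by one common edge set, using at most one edge more than the optimum.
- Bernáth and Király [2] covered two symmetric skew-supermodular functions with equal maxima by *hyperedges*. They also showed that the degree-specified problem is NP-complete without this equality (see also [1]).
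- For a *single* symmetric skew-supermodular function, Nutov [15] showed that edge-splitting can be continued until every deficiency is at most one. He later obtained a 3/2-approximation [16].

In this paper we study the problem with both local and monotone requirements (LMECAP) and prove three results.

1. LMECAP is NP-hard, even if $G$ is connected and no requirement equals 1. Here parallel edges are encoded as capacities, as in the polynomial algorithms of [4,9].
2. For every instance, at most $\alpha/2\le opt$ new edges suffice to bring every cut within one of its requirement.
3. If no requirement equals 1, then $5\alpha/8+48$ new edges suffice to meet all requirements. The coefficient $5/8$ is best possible.

The edge sets in 2 and 3 can be found in polynomial time, given a polynomial time oracle for the monotone function. By 1, the loss of one in 2 cannot be avoided by any polynomial time algorithm that uses at most $opt$ edges, unless P = NP.

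Section 2 defines the problem. Section 3 discusses the lower bound and states the main theorems, and Section 4 proves NP-hardness. Section 5 presents two edge-splitting theorems and the resulting algorithms, and Section 6 proves their correctness. Section 7 lists the questions that remain.

## 2 Problem Definition

Let $G=(V,E)$ be an undirected multigraph with $n=|V|$. We write $d_G(X)$ for the number of edges leaving $X$, $d_G(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$, and $\lambda_G(u,v)$ for the maximum number of edge-disjoint paths between $u$ and $v$. The notation $d_F$ is used likewise for an edge set $F$. The symbol $\subset$ denotes proper inclusion, and two sets are *incomparable* if neither contains the other.

For three vertex sets $Z_1,Z_2,Z_3$ of a graph $H$, let $K$ be their intersection and let $P_j$ be the set of vertices that lie only in $Z_j$. We use the standard inequality

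$$\sum_{j}d_H(Z_j)\ \ge\ d_H(K)+\sum_j d_H(P_j)+2d_H\bigl(K,\,V(H)-(Z_1\cup Z_2\cup Z_3)\bigr).\tag{2.1}$$

A *local requirement* $r_1$ assigns a nonnegative integer to each unordered pair of vertices. A function $r_2:2^V\to Z^+$ is *monotone* if $r_2(X')\ge r_2(X)$ whenever $\emptyset\ne X'\subseteq X$. Areas $W$ with requirements $r(W)$ correspond to $r_2(X)=\max\{r(W)\mid W\cap X=\emptyset\}$, where an empty maximum is 0.

**Problem 1** (LMECAP)
*Input:* A multigraph $G$, a local requirement $r_1$ and a monotone function $r_2$.
*Output:* A smallest set $F$ of new edges such that $\lambda_{G+F}(u,v)\ge r_1(u,v)$ for all $u\neq v$, and $d_{G+F}(X)\ge r_2(X)$ for all $\emptyset\ne X\subset V$. □

Multiplicities and requirements are written in binary, and we assume that $r_2$ can be evaluated in polynomial time. Some results use the assumption

$$\text{neither } r_1 \text{ nor } r_2 \text{ takes the value } 1.\tag{2.2}$$

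For connected $G$ this is no restriction, since the value 1 can be replaced by 0.

For $\emptyset\ne X\subset V$, put

$$R_1(X)=\max\{r_1(u,v)\mid u\in X,\ v\notin X\},\qquad R_2(X)=\max\{r_2(X),r_2(V-X)\},$$

and let both functions be 0 on $\emptyset$ and $V$. Put $p_i=R_i-d_G$ and $p=\max\{p_1,p_2\}$. Then $F$ is a solution if and only if $d_F\ge p$.

We call $f:2^V\to Z$ a *demand function* if $f(\emptyset)=0$, $f(X)=f(V-X)$ for all $X$, and $f$ is *skew-supermodular*. The last condition means that every two sets satisfy at least one of

$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y),\tag{2.3}$$
$$f(X)+f(Y)\le f(X-Y)+f(Y-X).\tag{2.4}$$

We call $f$ *2-negamodular* if the subsets of $V$ can be colored with two colors so that (2.4) holds for every two incomparable sets of the same color.

A set $\emptyset\ne X\subset V$ is *light* if $R_2(X)=r_2(X)$, and *heavy* otherwise. By monotonicity,

$$R_2(Z)\ge R_2(X)\ \text{ if } Z\ne\emptyset \text{ is contained in a light set } X \text{ or disjoint from a heavy set } X.\tag{2.5}$$

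**Lemma 2** *The functions $R_1,R_2,p_1,p_2$ are demand functions. Moreover, $R_2$ and $p_2$ are 2-negamodular, with the colors light and heavy.*

**PROOF.** The function $-d_G$ satisfies both (2.3) and (2.4), and $R_1$ is skew-supermodular by [4]. So it suffices to consider $R_2$. Comparable sets satisfy (2.3) trivially, and incomparable sets of the same color satisfy (2.4) by (2.5). Let $X$ be light and $Y$ heavy. If $X\cap Y=\emptyset$ or $X\cup Y=V$, then (2.4) holds with equality. Otherwise (2.5), applied to $X\cap Y$ and $V-(X\cup Y)$, gives (2.3). □

The function $\max\{R_1,R_2\}$ need not be skew-supermodular. Take $V=\{1,2,3,4\}$, $r_1(1,2)=2$ and the area $\{3,4\}$ with requirement 2. Then $\{1,2\}$ and $\{1,3\}$ violate both inequalities.

## 3 Lower Bound on the Optimal Value

Let $opt$ be the optimal value of LMECAP, and put

$$\alpha=\max_{\mathcal X}\sum_{X\in\mathcal X}p(X),$$

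where $\mathcal X$ ranges over all subpartitions of $V$, including the empty one. The *cut relaxation* asks for nonnegative weights on the vertex pairs, of minimum total, such that weight at least $p(X)$ leaves each set $X$. An edge leaves at most two members of a subpartition. Hence the value of the relaxation lies between $\alpha/2$ and $opt$.

In contrast to LECAP and NAECAP, the difference $opt-\alpha/2$ is unbounded even under (2.2).

**Lemma 3** *For every $\ell\ge1$ there is an instance with $G$ connected and (2.2) satisfied such that $\alpha=4\ell$ and $opt\ge 5\alpha/8$.*

**PROOF.** Let $V=\{a,a'\}\cup W$ with $|W|=2\ell$. Join each $w\in W$ to $a$ and to $a'$ by single edges, and join $a$ to $a'$ by $4\ell$ edges. Put $r_1(a,a')=7\ell$ and $r_1(a,w)=3$ for $w\in W$. Let $W$ be an area with requirement $6\ell$.

The singletons show that $\alpha\ge4\ell$. Weight $1/2$ on every pair between $\{a,a'\}$ and $W$ is feasible for the relaxation, so $\alpha=4\ell$.

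Let a solution $F$ have $x$ edges between $a$ and $a'$, $y$ edges between $\{a,a'\}$ and $W$, and $z$ edges inside $W$. The area gives $y\ge2\ell$. Let $S$ (resp. $S'$) be the set of vertices of $W$ whose only edge in $F$ goes to $a$ (resp. $a'$), and put $q=|S|+|S'|$. The sets $S\cup\{a\}$ and $S'\cup\{a'\}$ have degree $6\ell$ in $G$, and hence $2x+y-q\ge2\ell$.

Every vertex of $W$ meets $F$. So at least $2\ell-q-2z$ of them have two or more new edges to $\{a,a'\}$, which gives $y+q+4z\ge4\ell$. Therefore

$$4|F|\ \ge\ (2x+y-q)+(y+q+4z)+2y\ \ge\ 10\ell.\qquad\square$$

The example exploits the fact that, under local requirements, an edge may have few partners with which it can be split off (cf. [18]). Our main results are as follows.

**Theorem 4** *LMECAP, with numbers written in binary, is NP-hard. This holds even if $G$ is connected, (2.2) is satisfied, all pairs with $r_1>0$ have a common vertex, and $r_2$ is given by an explicit chain of areas.*

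**Theorem 5** *For every instance of LMECAP, one can find in polynomial time an edge set $F$ with $|F|\le\alpha/2\le opt$ such that*

$$d_{G+F}(X)\ge\max\{R_1(X),R_2(X)\}-1\quad\text{for all } X\subseteq V.$$

**Theorem 6** (i) *For every instance, the cut relaxation has value $\alpha/2$ and has a half-integral optimal solution.*
(ii) *Under (2.2), a solution of LMECAP with at most $5\alpha/8+48\le\frac54 opt+48$ edges can be found in polynomial time.*

By Lemma 3 and Theorem 6, the asymptotic integrality gap under (2.2) is exactly $5/4$.

## 4 NP-Hardness

**PROOF of Theorem 4.** We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [7, SP17]. Its input consists of positive integers $x_i,y_i,B_i$ $(1\le i\le k)$ with $\sum B_i=\sum x_i+\sum y_i$. It asks whether the $x_i$ and the $y_i$ can be reordered so that $x_i+y_i=B_i$ for all $i$. Let $L$ be the largest of the $x_i$ and $y_i$. We may assume that $L$ is polynomially bounded and that $2\le B_i\le 2L$.

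*The graph.* Let $S_i$ be the list of all pairs $e=(x(e),y(e))\in\{1,\dots,L\}^2$ with sum $B_i$. Repeat one pair if necessary, so that $|S_i|$ is odd. Let $S$ be the disjoint union of the lists, and write $|S|=2\ell+k$. The vertices have the following *levels*:

- $a$ and $a'$ have level 0;
- for $e\in S$, $u_e$ has level $x(e)$ and $w_e$ has level $L+y(e)$;
- $z_1,\dots,z_k$ have level $2L+1$.

Put $D_j=n^{2(2L+1-j)}$. The edges are:

- $D_0$ edges between $a$ and $a'$;
- $D_{x(e)}$ edges from $u_e$ to each of $a$ and $a'$;
- $D_{L+y(e)}$ edges between $w_e$ and $u_e$;
- one edge from $z_i$ to each of $a$ and $a'$;
- one edge $(u_e,u_{e'})$ for every two members $e,e'$ of the same list.

*The requirements.* Put

$$r_1(a,a')=d_G(a)+\ell,\qquad r_1(a,u_e)=d_G(\{u_e,w_e\})+1,\qquad r_1(a,z_i)=3,$$

and let $r_1$ be 0 elsewhere. For $0\le j\le2L$, let $Y_j$ be the set of vertices of level at most $j$. Make $V-Y_j$ an area with requirement $d_G(Y_j)+b_j$, where

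$$b_j=2\ell+|\{i\mid x_i\le j\}|\quad(0\le j\le L),$$
$$b_{L+h}=k+|\{e\in S\mid y(e)>h\}|-|\{i\mid y_i>h\}|\quad(1\le h\le L).$$

The instance has polynomial size and satisfies the stated restrictions.

We have $0\le b_j\le n$ and $d_G(Y_j)\le n^2D_{j+1}/4$, so $d_G(Y_j)+b_j\le D_j$. The subgraph induced by $Y_j$ has a spanning tree whose edges have multiplicity at least $D_j$. Hence every nonempty proper subset of $Y_j$ already meets the requirement of this area. The area requirements are therefore equivalent to

$$d_F(Y_j)\ge b_j\qquad(0\le j\le 2L).\tag{4.1}$$

We show that $opt\le2\ell+k$ if and only if the matching instance is solvable.

*Sufficiency.* Let $e_i\in S_i$ be the pair that a solution of the matching instance assigns to $B_i$. Add the edge $(u_{e_i},z_i)$. Divide the rest of $S_i$ into couples $\{e,e'\}$, and add $(a,w_e)$ and $(a',w_{e'})$ for each couple. These $2\ell+k$ edges satisfy (4.1) with equality.

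The graph $G$ has $d_G(a)$ edge-disjoint paths of length at most two between $a$ and $a'$. The couples give $\ell$ further paths $a,w_e,u_e,u_{e'},w_{e'},a'$. Thus $r_1(a,a')$ is met.

The other local requirements are at most $D_0$, so for them it suffices to find edge-disjoint paths to the set $\{a,a'\}$. From $u_e$ we take the direct edges, one path through each other $u_{e'}$ of its list, and one path through the new edge leaving $\{u_e,w_e\}$. From $z_i$ we take the two direct edges and a path through $u_{e_i}$.

*Necessity.* Let $F$ be a solution with $|F|\le2\ell+k$. The sets $\{a\}$, $\{a'\}$, $\{u_e,w_e\}$ and $\{z_i\}$ partition $V$. They need $\ell$, $\ell$, 1 and 1 new edges respectively, which is $2(2\ell+k)$ in total. So each contains exactly that many ends of edges of $F$. Since $b_0=2\ell$, no edge of $F$ joins $a$ and $a'$.

Let $C$ be a component of $G-\{a,a'\}$. Then $d_G(C\cup\{a\})=d_G(a)$, so

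$$\ell\le d_F(C\cup\{a\})=\ell+d_F(C)-2d_F(C,\{a\}).$$

The same holds for $a'$. Thus neither $a$ nor $a'$ has a new edge to any $z_i$, and each has at most $(|S_i|-1)/2$ new edges to the component of $S_i$. These bounds add up to $2\ell$, so they are attained. Hence each list has exactly one member $e_i$ whose new edge does not go to $\{a,a'\}$.

Counting the edges at $\{a,a'\}$ and the other $k$ edges separately, we obtain

$$d_F(Y_j)\le2\ell+|\{i\mid x(e_i)\le j\}|\quad(0\le j\le L),$$
$$d_F(Y_{L+h})\le |\{e\mid y(e)>h\}|-|\{i\mid y(e_i)>h\}|+k\quad(1\le h\le L).$$

By (4.1), for every $j\ge0$,

$$|\{i\mid x(e_i)>j\}|\le|\{i\mid x_i>j\}|,\qquad|\{i\mid y(e_i)>j\}|\le|\{i\mid y_i>j\}|.$$

The sum of all these inequalities is $\sum B_i\le\sum x_i+\sum y_i$, which is an equality. So each of them is an equality. Hence the $x(e_i)$ are a reordering of the $x_i$, and the $y(e_i)$ are a reordering of the $y_i$. □

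The large multiplicities serve only to express (4.1) within $G$. They are unnecessary in Jordán's setting [12] of two graphs.

**Corollary 7** *Let two graphs on the same vertex set be given, one with a local requirement and one with a uniform requirement. Finding a smallest edge set that augments both is strongly NP-hard.*

**PROOF.** Construct the first graph and $r_1$ as above, but with $D_0=n^2$ and $D_j=1$ for $j\ge1$. For the second graph, order the vertices $v_1,\dots,v_n$ by level. Join $v_i$ and $v_{i+1}$ by $2n-\max\{b_j\mid Y_j=\{v_1,\dots,v_i\}\}$ edges. Adding $F$ makes this graph $2n$-edge-connected if and only if (4.1) holds. □

## 5 Edge-Splittings and Algorithms

### 5.1 Extensions

An *extension* $H$ of $G$ is obtained by adding a vertex $s$ and a set $T$ of edges between $s$ and $V$. We call these edges *terminals*, and we regard each terminal as lying at its end in $V$. Let $\tau(X)$ be the number of terminals in $X$, so that $d_H(X)=d_G(X)+\tau(X)$ for $X\subseteq V$.

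The *slack* of a demand function $f$ is $\sigma=\tau-f$. For $p_i$ it is $\sigma_i=d_H-R_i$. Inequalities (2.3) and (2.4) are respectively equivalent to

$$\sigma(X)+\sigma(Y)\ge\sigma(X\cap Y)+\sigma(X\cup Y),\tag{5.1}$$
$$\sigma(X)+\sigma(Y)\ge\sigma(X-Y)+\sigma(Y-X)+2\tau(X\cap Y).\tag{5.2}$$

We call $T$ *feasible* for $f$ if $\sigma\ge0$. As in [12], a smallest set feasible for two functions is obtained by polymatroid intersection.

**Lemma 8** *The minimum size of a set $T$ feasible for both $p_1$ and $p_2$ is $\alpha$.*

**PROOF.** Let $\hat p_i(Z)$ be the maximum of $\sum p_i(X)$ over the subpartitions of $Z$. Since $p_i$ is skew-supermodular, the polyhedron

$$Q_i=\{m\in\mathbb R^V_+\mid m(X)\ge p_i(X)\text{ for all }X\}$$

is the contrapolymatroid of the supermodular function $\hat p_i$ [4,6]. By Edmonds' intersection theorem (see [17, Chapter 46]), $Q_1\cap Q_2$ is integral, and the minimum of $m(V)$ over it is $\max_Z\{\hat p_1(Z)+\hat p_2(V-Z)\}$. This maximum equals $\alpha$. □

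*Splitting* two terminals deletes them and adds to $G$ an edge $e$ between their vertices; a loop is discarded. Whenever an edge $e$ is added, each demand function $f$ is replaced by $f-d_{\{e\}}$. Thus $G$, $T$ and $p_i$ always denote the current objects.

A splitting lowers the slack of each set containing both terminals by 2 and changes no other slack. Two terminals are *$f$-blocked* if some set containing both has $\sigma\le1$. For two functions $f_1,f_2$, a pair is *admissible* if it is neither $f_1$-blocked nor $f_2$-blocked.

**PROOF of Theorem 6(i).** Take $T$ from Lemma 8, and double $G$, $T$ and the requirements. All slacks are now even, and they stay even under splitting. So a blocked pair lies in a set of slack 0.

Two sets of slack 0 with a common terminal violate (5.2), so their union has slack 0 by (5.1). Hence "equal or $p_i$-blocked" is an equivalence relation on $T$. If $T\ne\emptyset$, it has at least two classes, since a set $X$ of slack 0 has $\tau(V-X)\ge p_i(X)=\tau(X)$.

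Two equivalence relations, each with at least two classes, cannot together contain all pairs. Thus all terminals can be split off in admissible pairs. Give weight $1/2$ to each of the at most $\alpha$ new edges. □

### 5.2 Edge-splitting theorems

By Lemma 3, admissible pairs may run out while many terminals remain. We deal with this in two ways.

The first is to relax feasibility. We call $T$ *weakly feasible* for $f$ if

$$f(X)\le\max\{\tau(X),1\}\quad\text{for all }X.$$

Splitting a pair that is not $f$-blocked preserves weak feasibility. A *shift* takes a terminal that is alone at its vertex and moves it to the vertex of another terminal.

**Theorem 9** *Let $f_1,f_2$ be demand functions with $f_2$ 2-negamodular, and let $T$ be weakly feasible for both. If $f_1$ or $f_2$ takes a value of at least 2, then some splitting or some shift preserves weak feasibility for both.*

The second way keeps feasibility and pays for extra edges. *Replacing terminals $x,t,x'$ by a path* deletes these three terminals and adds two edges, joining the vertex of $t$ to the vertices of $x$ and $x'$. Put $M_i=\max_X p_i(X)$.

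**Theorem 10** *Let $T$ be feasible for $p_1$ and $p_2$, and assume that no pair is admissible.*

(i) *Suppose that all terminals lie in one component of $G$ and that $|T|\ge50$. Then $M_1\ge5$ and $|T|\ge4M_1-3$. Moreover, some terminals $x,t,x'$, with $t$ alone at its vertex, can be replaced by a path so that feasibility is preserved and $M_1$ decreases.*

(ii) *Suppose that (2.2) holds and that at least 26 components of $G$ contain terminals. Then some eight terminals can be replaced by five edges between their vertices so that feasibility is preserved and the number of components decreases.*

Both theorems are proved in Section 6.

### 5.3 Algorithms

**Algorithm NEAR-AUG**

**Step 1:** Find a set $T$ of $\alpha$ terminals feasible for $p_1$ and $p_2$.

**Step 2:** While $\max\{M_1,M_2\}\ge2$, perform a splitting or a shift according to Theorem 9. Output the added edges. □

Each added edge uses two terminals, and at the end no deficiency exceeds 1. This gives Theorem 5, apart from the running time.

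**Algorithm LM-AUG** (for instances satisfying (2.2))

**Step 1:** Find a set $T$ of $\alpha$ terminals feasible for $p_1$ and $p_2$.

**Step 2:** While at least 26 components contain terminals, split an admissible pair, or apply Theorem 10(ii) if there is none.

**Step 3:** Connect the components that contain terminals by at most 24 new edges.

**Step 4:** While $|T|\ge50$, split an admissible pair, or apply Theorem 10(i) if there is none.

**Step 5:** If terminals remain, choose one and join its vertex to the vertex of each other terminal. Output all added edges. □

In Step 5, a set $X$ avoiding the chosen vertex receives $\tau(X)\ge p(X)$ edges. By symmetry, the output is a solution.

Let $\alpha'$ terminals remain after Step 2. That step adds at most $\frac58(\alpha-\alpha')$ edges. Let Step 4 use $k$ paths and leave $q\le49$ terminals. If $k>0$, then just before the first path we have $M_1\le(\alpha'+3)/4$. Each path decreases $M_1$ and is used only while $M_1\ge5$. Hence $k\le\alpha'/4$. Steps 4 and 5 therefore add at most

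$$\frac{\alpha'-3k-q}{2}+2k+\max\{q-1,0\}\ \le\ \frac58\alpha'+24$$

edges. The total is at most $5\alpha/8+48$. This gives Theorem 6(ii), apart from the running time.

## 6 Correctness of the Algorithms

We begin with properties of a single demand function $f$ whose maximum $M$ is at least 2. Let $T$ be weakly feasible for $f$, so that $f(X)\le\tau(X)$ whenever $\tau(X)\ge1$ or $f(X)\ge2$. We use the following terms.

- A *maximizer* is a set of value $M$, and a *core* is an inclusionwise minimal maximizer.
- A set $Z$ is *critical* if $f(Z)=\tau(Z)\ge2$.
- A terminal $t$ is *attached* to a core $X$ if, for some maximizer $U\supset X$, it is the only terminal in $U-X$.

The use of minimal maximizers to find splittable pairs follows Bernáth and Király [3]. By skew-supermodularity, a maximizer $U$ and any set $Z$ satisfy at least one of

$$f(Z\cap U)\ge f(Z)+M-f(Z\cup U),\tag{6.1}$$
$$f(Z-U)\ge f(Z)+M-f(U-Z).\tag{6.2}$$

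**Lemma 11** (i) *A maximizer contains every core that it meets. There are at least two cores, they are disjoint, and each contains at least $M$ terminals.*
(ii) *A maximizer contains all or none of the terminals of a critical set.*
(iii) *If a terminal outside a core $X$ is $f$-blocked with a terminal in $X$, then it is attached to $X$.*
(iv) *An attached terminal is alone at its vertex, and it lies in no core and no critical set. In particular, terminals in different cores are not $f$-blocked.*

**PROOF.** By (6.1) and (6.2), one of $Z\cap U$ and $Z-U$ has value at least $f(Z)$. If $Z$ is a core, this part is all of $Z$. If $Z$ is critical, this part contains all terminals of $Z$. Since the complement of a maximizer is a maximizer, (i) and (ii) follow.

(iii) Let $Z$ contain both terminals and satisfy $f(Z)\ge\tau(Z)-1$, and take $U=X$. We have $f(X-Z)<M$. So (6.2) would give $f(Z-X)\ge\tau(Z)>\tau(Z-X)\ge1$, which is impossible. Thus (6.1) holds, and

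$$\tau(Z)-1\ge\tau(Z\cap X)\ge f(Z\cap X)\ge\tau(Z)-1+M-f(Z\cup X).$$

Hence $Z\cup X$ is a maximizer with exactly one terminal outside $X$.

(iv) Let $t$ be the only terminal in $U-X$. Clearly $t$ is alone at its vertex. By (i) and (ii), a core or critical set containing $t$ would have all its terminals in $U-X$. But such a set has at least two terminals. The last claim now follows from (iii). □

**Lemma 12** *Let $f$ also be 2-negamodular, and let $Y$ be a core.*
(i) *At most two terminals are attached to $Y$.*
(ii) *There are distinct terminals $t,t'$ in $Y$ such that every critical set containing $t'$ contains $t$.*

**PROOF.** (i) Three attached terminals give three pairwise incomparable maximizers, and the difference of any two of these contains exactly one terminal. Two of them have the same color, so (2.4) gives $2M\le2$, a contradiction.

(ii) Let $Z,Z'$ be critical sets with a common terminal. Weak feasibility gives $f(Z-Z')\le\tau(Z)-1$ and $f(Z'-Z)\le\tau(Z')-1$, so (2.4) fails. Hence $Z\cup Z'$ is critical by (2.3). Moreover, $Z$ and $Z'$ have different colors if they are incomparable.

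If no critical set contains a terminal of $Y$, any two terminals of $Y$ will do. Otherwise choose such a set $Z$ with the fewest terminals, and take two terminals $t,t'$ in it. Both lie in $Y$ by Lemma 11(ii).

Suppose that neither order of $t,t'$ works. Then some critical set $Z'$ contains $t'$ but not $t$, and some critical set $Z''$ contains $t$ but not $t'$. By the choice of $Z$, each has a terminal outside $Z$. So both have the color opposite to that of $Z$. Since they are incomparable, they have no common terminal.

It follows that $Z\cup Z'$ and $Z''$ are incomparable. They share $t$, so $Z\cup Z'$ has the color of $Z$. Likewise $Z\cup Z''$ has the color of $Z$. But these two unions are incomparable critical sets with a common terminal, a contradiction. □

The next theorem describes how simultaneous splitting can fail for any two demand functions. Both algorithms depend on it.

**Theorem 13** *Let $f_1,f_2$ be demand functions, each with maximum at least 2. Let $T$ be weakly feasible for both, and assume that no pair is admissible. Then at least one of the following holds.*
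(a) *Some $f_2$-core has all its terminals attached to $f_1$-cores.*
(b) *Some $f_1$-core has all its terminals attached to one and the same $f_2$-core.*

**PROOF.** Let $Y,Y'$ be distinct $f_2$-cores, and suppose that (a) fails. Choose terminals $y$ in $Y$ and $y'$ in $Y'$ that are attached to no $f_1$-core. By Lemma 11(iv) they are not $f_2$-blocked, so they are $f_1$-blocked. Hence they do not lie in two different $f_1$-cores, and some $f_1$-core $X$ contains neither.

Let $x$ be any terminal in $X$. By Lemma 11(iii), $x$ is $f_1$-blocked with neither $y$ nor $y'$. So it is $f_2$-blocked with both. Being $f_2$-blocked with $y'$, it lies outside $Y$. Being $f_2$-blocked with $y$, it is attached to $Y$. Thus (b) holds. □

### 6.1 Proof of Theorem 9

Suppose first that only one of the two functions has maximum at least 2. Split two terminals from distinct cores of that function. They are not blocked for it, by Lemma 11(iv), and weak feasibility for the other function is automatic.

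So let both maxima be at least 2. We may assume that no pair is admissible, and then Theorem 13 applies. Moving $t'$ to the vertex of $t$ preserves weak feasibility for $f_i$ if every $f_i$-critical set containing $t'$ contains $t$.

In case (a), choose $t,t'$ in the $f_2$-core by Lemma 12(ii). Since $t'$ is attached to an $f_1$-core, it is alone at its vertex and lies in no $f_1$-critical set. So we can shift $t'$ to the vertex of $t$.

In case (b), the $f_1$-core has exactly two terminals $t,t'$, by Lemma 12(i). By Lemma 11(ii), an $f_1$-critical set containing $t'$ has all its terminals in this core, so it contains $t$. Since $t'$ is attached to an $f_2$-core, it is alone at its vertex and lies in no $f_2$-critical set. Again we can shift $t'$ to the vertex of $t$. □

### 6.2 Proof of Theorem 10(i)

A *$p_i$-block* is a maximal set of two or more terminals lying in a common set $Z$ with $\sigma_i(Z)\le1$. It has at most $M_i+1$ members. The contraction argument in the next proof is taken from Frank's proof of Mader's theorem [5].

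**Lemma 14** *Let $T$ be feasible for $p_1$ and $p_2$, and let all terminals lie in one component of $G$.*
(i) *Each terminal belongs to at most two $p_2$-blocks.*
(ii) *A set $S\subseteq T$ contains at most $2M_1|S|$ pairs that are $p_1$-blocked.*
(iii) *If $t$ is $p_1$-blocked with each of three terminals, then some set with $\sigma_1\le2$ contains $t$ and two of them.*

**PROOF.** Fix $i$, and write $\sigma=\sigma_i$ and $R=R_i$. Let $C$ be a set of slack 0 that contains a terminal, and let $\sigma(Z)\le1$. By (5.1) and (5.2), either $\sigma(Z\cup C)\le1$, or $\sigma(Z-C)\le1$ and $\tau(Z\cap C)=0$. So contracting $C$ does not change the blocks. It also keeps $R$ of its type, local or monotone. We may thus assume that every set of slack 0 containing a terminal is a singleton.

Represent each block by a set of slack at most 1 that contains exactly its terminals. Let $Z,Z'$ represent distinct blocks containing $t$, so that $\sigma(Z\cup Z')\ge2$.

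- If $R$ satisfies (2.3) on $Z,Z'$, then $\sigma(Z\cap Z')=0$. So $Z\cap Z'$ consists of the vertex of $t$.
- If $R$ satisfies (2.4) on $Z,Z'$, then $\tau(Z\cap Z')=1$ and both differences have slack 0. So both differences are singletons.

In either case, the two blocks share only terminals at the vertex of $t$.

Now let $Z_1,Z_2,Z_3$ represent three blocks containing $t$. Each of the four sets $K,P_1,P_2,P_3$ in (2.1) contains a terminal. Since all terminals lie in one component, each of the four has $d_H\ge2$. We also have $d_H(Z_j)\le R(Z_j)+1$, and the last term of (2.1) is at least 2. Hence

$$\sum_jR(Z_j)>R(A_1)+R(A_2)+R(A_3)\quad\text{for any three distinct }A_1,A_2,A_3\in\{K,P_1,P_2,P_3\}.\tag{6.3}$$

(i) We assign the sets $Z_j$ to distinct members of $\{K,P_1,P_2,P_3\}$. If exactly one of them, say $Z_3$, is heavy, assign $Z_1,Z_2,Z_3$ to $K,P_2,P_1$ respectively. Otherwise assign each light $Z_j$ to $P_j$, and permute the indices of the heavy sets cyclically. By (2.5), no set is assigned to one of smaller $R_2$-value. This contradicts (6.3).

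For the other two parts let $R=R_1$. Three blocks containing $t$ cannot pairwise satisfy (2.4). Otherwise $Z_j-Z_k=P_j$ for all $j\ne k$, and the sum of the three inequalities contradicts (6.3).

(iii) For each of the three terminals, choose a block containing it and $t$. If two of these blocks coincide, we are done. Otherwise two of them satisfy (2.3), and the union of their sets has slack at most 2.

(ii) For each representing set $Z$, fix $u_Z\in Z$ and $v_Z\notin Z$ with $r_1(u_Z,v_Z)=R_1(Z)$. Charge the block to each of its terminals that does not lie at $u_Z$.

Two blocks $Z,Z'$ charged to $t$ satisfy (2.4). Indeed, otherwise $Z\cap Z'$ is the vertex of $t$, so that $u_Z\in Z-Z'$ and $u_{Z'}\in Z'-Z$, which gives (2.4) after all. Thus at most two blocks are charged to $t$. If none is, charge to $t$ one block containing it, if there is one.

Every blocked pair now lies in a block charged to one of its two members. Each terminal thereby accounts for at most $2M_1$ pairs. □

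From now on, assume the hypotheses of Theorem 10(i).

**Claim 15** *$M_1\ge5$ and $M_2\ge2M_1-3$.*

**PROOF.** Every pair is blocked. So Lemma 14 gives $\binom{|T|}{2}\le2M_1|T|+M_2|T|$, that is, $|T|\le4M_1+2M_2+1$.

If $M_2\ge2$, take $M_2$ terminals from each of two $p_2$-cores. All $M_2^2$ pairs between the two groups are $p_1$-blocked, so $M_2\le4M_1$ by Lemma 14(ii). Hence $M_1\le4$ would imply $M_2\le16$ and $|T|\le49$. Thus $M_1\ge5$.

Let $S,S'$ be the terminal sets of two $p_1$-cores. All pairs between $S$ and $S'$ are $p_2$-blocked. We first show that if a $p_2$-block $B$ contains three members of $S'$, then some $p_2$-block $B'$ satisfies $|B\cap B'|\ge2$ and $S\subseteq B\cup B'$.

If $S\subseteq B$, take $B'=B$. Otherwise take a terminal in $S-B$. One of its at most two blocks, say $B'$, contains two of the three members. Either of these two lies in no block other than $B$ and $B'$, and it is blocked with all of $S$. So $S\subseteq B\cup B'$. The same statement holds with $S$ and $S'$ exchanged.

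The at most two blocks of a terminal in $S$ cover $S'$, and $|S'|\ge5$. So a block $B$ as above exists; let $B'$ be its partner. One of $B,B'$ contains three members of $S$; let $B''$ be its partner under the exchanged statement. Then $S\cup S'\subseteq B\cup B'\cup B''$.

Two sets with two common terminals and total slack at most 3 violate (5.2). Applying (5.1) twice, we obtain a set with $\sigma_2\le3$ that contains $S\cup S'$. Its $p_2$-value is at least $2M_1-3$. □

In particular, $M_2\ge7$. Case (b) of Theorem 13 is excluded by Lemma 12(i). So some $p_2$-core $Y$ has all its terminals attached to $p_1$-cores. None of these terminals lies in a $p_1$-core, and hence

$$|T|\ge2M_1+M_2\ge4M_1-3.$$

Call a terminal outside $Y$ *near* if it lies in a $p_2$-maximizer $U\supset Y$ with $\tau(U-Y)\le2$. Two such maximizers of the same color are comparable, since (2.4) would give $2M_2\le4$. So at most four terminals are near, and every $p_1$-core contains a terminal that is not near. By Lemma 11(iii), such a terminal is $p_2$-blocked with no terminal of $Y$. It is therefore $p_1$-blocked with all of them.

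Call a terminal $t$ in $Y$ *exceptional* if some subset of $Y$ has $p_2$-value $M_2-1$ and contains precisely the terminals of $Y$ other than $t$. Three exceptional terminals would give two incomparable such sets of the same color, and (2.4) would give $2(M_2-1)\le2$. So we can fix a terminal $t$ in $Y$ that is not exceptional.

**Claim 16** *Let $x,x'$ be terminals in distinct $p_1$-cores $X,X'$, neither of them near. Then every set $Z$ containing $x,t,x'$ has $\sigma_1(Z)\ge3$ and $\sigma_2(Z)\ge3$.*

**PROOF.** For a $p_i$-core $C$, inequalities (6.1) and (6.2) give at least one of

$$\sigma_i(Z)\ge\tau(Z-C)+\bigl(M_i-p_i(Z\cup C)\bigr),\tag{6.4}$$
$$\sigma_i(Z)\ge\tau(Z\cap C)+\bigl(M_i-p_i(C-Z)\bigr)+\sigma_i(Z-C).\tag{6.5}$$

Take $C=X$ for $i=1$ and $C=Y$ for $i=2$. In both cases $\tau(Z-C)\ge2$, and the first two terms of (6.5) are positive.

Let $i=1$. If the bound (6.4) were 2, then $Z\cup X$ would be a maximizer meeting $X'$. It would contain $X'$, giving $\tau(Z-X)\ge5$, a contradiction. In (6.5) the last term is also positive, since $Z-X$ contains $t$ and $x'$, and $t$ lies in no $p_1$-critical set.

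Let $i=2$. If the bound (6.4) were 2, then $x$ would be near. If the bound (6.5) were 2, then $t$ would be exceptional. □

By Claim 16 and Lemma 14(iii), there are exactly two $p_1$-cores. Choose $x,x'$ as in the claim, and replace $x,t,x'$ by a path. Only two kinds of sets lose slack.

- A set containing all three terminals loses 3, which Claim 16 allows.
- A set containing $t$ and exactly one of $x,x'$ loses 1. It had $\sigma_1\ge1$, since $t$ lies in no $p_1$-critical set. It had $\sigma_2\ge2$, since $t$ is $p_2$-blocked with neither $x$ nor $x'$.

So feasibility is preserved. Every $p_1$-maximizer contains one of the two cores, and its complement contains the other. The path therefore crosses it, and $M_1$ decreases. Finally, $t$ is alone at its vertex by Lemma 11(iv). □

### 6.3 Proof of Theorem 10(ii)

Call a terminal, and also its component, *solitary* if the component contains no other terminal. Let $h$ be the number of solitary terminals, and let $H'$ be the extension obtained by deleting them. Note that $d_H(Z)=\sum_Cd_H(Z\cap C)$, where $C$ ranges over the components of $G$. If $Z\cap C$ contains a non-solitary terminal, then $d_H(Z\cap C)\ge2$.

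**Claim 17** *The terminals of $H'$ are feasible for $p_1$. If two terminals in different components are both solitary or both non-solitary, then they lie in a common heavy set with $\sigma_2\le1$.*

**PROOF.** Let $R_1(Z)=r_1(u,v)\ge2$ with $u\in Z$ and $v\notin Z$, and let $C$ be the component of $u$. We show that $d_{H'}(Z\cap C)\ge R_1(Z)$. This follows from the feasibility of $T$ if $C$ is not solitary. If $C$ is solitary, then $d_H(C)=1$ forces $v\in C$. Both $C\cap Z$ and $C-Z$ separate $u$ and $v$, and one of them has no terminal. Hence $d_G(Z\cap C)=d_G(C-Z)\ge r_1(u,v)$.

This proves the first statement. It also shows that a pair as in the second statement is not $p_1$-blocked. So the pair lies in a set $Z$ with $\sigma_2(Z)\le1$, and $R_2(Z)\ge2$ by (2.2). If $Z$ were light, then (2.5) would give $d_H(Z)\ge2R_2(Z)\ge R_2(Z)+2$. Thus $Z$ is heavy. □

**Claim 18** *$h\ge13$.*

**PROOF.** Suppose that $h\le12$, so that at least 14 components contain non-solitary terminals. Let $\mathcal Z$ consist of the maximal sets among the heavy sets with $\sigma_2\le1$ and at least two terminals.

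Suppose that a non-solitary terminal $t$ lies in more than one member of $\mathcal Z$. Any two such members $Z,Z'$ satisfy

$$R_2(Z)+R_2(Z')+2\ge d_H(Z)+d_H(Z')\ge d_H(Z-Z')+d_H(Z'-Z)+2\tau(Z\cap Z').$$

By (2.5), this forces $\tau(Z\cap Z')=1$ and $d_H(Z-Z')=R_2(Z')$. By (2.5) again, $Z-Z'$ meets only one component. So in each member containing $t$, the other terminals lie in a single component.

By Claim 17, $t$ then lies in at least three members $Z_1,Z_2,Z_3$. In (2.1), each $P_j$ contains a terminal, so $d_H(P_j)\ge R_2(Z_k)$ for $k\ne j$. Also $d_H(K)\ge2$, and the last term is at least 2. Thus $\sum_j\sigma_2(Z_j)\ge4$, a contradiction.

Hence each non-solitary terminal lies in only one member of $\mathcal Z$. By Claim 17, they all lie in the same member $Z$. Then

$$|T|-h\le\tau(Z)\le p_2(Z)+1\le\tau(V-Z)+1\le h+1.$$

So $|T|\le25$, which is a contradiction. □

Let $Z$ be a heavy set with $\sigma_2(Z)\le7$. Every nonempty subset of $V-Z$ has $d_H\ge R_2(Z)\ge2$. So $Z$ meets every solitary component, and each of them contributes at least 1 to $d_H(Z)$. A solitary component $C\not\subseteq Z$ would contribute at least $d_G(C-Z)\ge R_2(Z)-1$, giving $\sigma_2(Z)\ge h-2>7$. Thus $Z$ contains all solitary components.

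Any two such sets therefore violate (5.2), and so they are comparable. By Claim 17 such sets exist. Let $B$ be the largest. We have $\tau(B)\le p_2(B)+7\le\tau(V-B)+7$. So in $H'$ the terminals outside $B$ outnumber those in $B$ by at least $h-7\ge6$. By Claim 17, the terminals outside $B$ all lie in one component.

Mader's theorem [13,5] states that if $s$ has degree at least 4 and is incident with no bridge, then some two edges at $s$ can be split off without changing $\lambda(u,v)$ for any $u,v\in V$. In $H'$ no terminal is a bridge. None becomes a bridge under such a splitting while two terminals remain, because any two distinct neighbors of $s$ have $\lambda\ge2$.

So all but at most three terminals of $H'$ can be split off in this way. At least $6-3$ terminals outside $B$ are then paired with terminals outside $B$. Hence two of the pairs, say $\{x_1,x_1'\}$ and $\{x_2,x_2'\}$, lie outside $B$. Splitting only these two pairs in $H'$ also preserves all local edge-connectivities.

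Take four solitary terminals $t_1,\dots,t_4$, with components $C_1,\dots,C_4$. In $H$, replace $x_j,t_j,x_j'$ by a path for $j=1,2$, and split $t_3,t_4$. This replaces eight terminals by five edges and decreases the number of components. Feasibility for $p_1$ is preserved, by Claim 17 and because a path crosses every cut that separates its ends. It remains to check $p_2$.

No slack drops by more than 8. A heavy set with $\sigma_2\le7$ contains all the $t_j$ and none of the $x_j,x_j'$, so its slack does not change.

Let $Z$ be light with $\rho=R_2(Z)\ge2$. If $Z$ contains $t_j$, then $d_G(Z\cap C_j)\ge\rho-1$ by (2.5). There are three cases.

- If $Z$ contains no $t_j$, its slack does not change.
- If $Z$ contains two or more of the $t_j$, then $d_G(Z)\ge2\rho-2\ge\rho$.
- If $Z$ contains exactly one $t_j$, we need one more edge leaving $Z$. A new edge at $t_j$ serves, unless $j\le2$ and $Z$ contains $x_j$ and $x_j'$. In that case, if $Z$ misses part of their component, an old edge of that component serves. Otherwise $Z$ contains $x_{3-j}$, and the new edge from $x_{3-j}$ to $t_{3-j}$ serves.

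This proves Theorem 10(ii). □

### 6.4 Time complexity

For rational $m\ge0$, the value $\max_X\{p_i(X)-m(X)\}$ can be computed in polynomial time. For $i=1$ this takes $O(n^2)$ maximum flow computations. For $i=2$ it is [9, Lemma 28], after clearing denominators. A maximizing set is found by raising the coordinates of $m$ one at a time and keeping each increase that leaves the maximum unchanged.

We can thus compute $M_i$, test feasibility, and separate over the integral polyhedron $Q_1\cap Q_2$. The ellipsoid method then carries out Step 1 of both algorithms. Weak feasibility can also be tested, since for $|T|\le\alpha$ it is equivalent to

$$\max_X\Bigl\{p_i(X)-\frac{\alpha}{\alpha+1}\,\tau(X)\Bigr\}\le1.$$

Every operation involves at most eight vertices, so a suitable one can be found by enumeration. Whenever we split terminals at two vertices, possibly equal, we repeat this splitting as often as possible, finding the number by binary search. Call this a *round*.

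In LM-AUG, a vertex pair is used in at most one round between consecutive operations of other kinds, because splitting never raises a slack. There are $O(n)$ other operations, since Theorem 10(ii) merges components and Theorem 10(i) removes the last terminal from a vertex.

In NEAR-AUG, the number of vertices carrying terminals never increases, and each shift decreases it. Consider a period during which this number is constant. Suppose that a round at $u,v$ ends while a pair of terminals remains there. Then for some $i$, a set $Z$ containing $u$ and $v$ has $\sigma_i(Z)\le1$. This pair can be split later in the period only if $p_i(Z)\le1$. In that case $\tau(Z)=2$, and the splitting ends the period.

So each algorithm performs $O(n^3)$ rounds and $O(n)$ other operations. This completes the proofs of Theorems 5 and 6. □

## 7 Concluding Remarks

Local requirements, and monotone requirements avoiding the value 1, can each be met optimally in polynomial time. We have shown that meeting both together is NP-hard for capacitated graphs. The lower bound $\alpha/2$ still governs the combined problem. It is attained if every requirement may be missed by one. Under (2.2), it is within an asymptotic factor $5/4$ of the optimum, and this factor is tight.

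Several questions remain. The proof of Theorem 4 uses exponentially large multiplicities and many areas. It does not settle LMECAP for simple graphs or for a fixed number of areas. Lemma 3 limits only those algorithms that are measured against $\alpha$, so it leaves room for an approximation scheme. We have not tried to optimize the constant 48.
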